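# Global Optimization from Infeasible Guesses Using Parameter Continuation: A Characterization of Ellipsoidal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex constraints guarantee that the successive continuation method of Kernévez and Doedel, as extended to inequalities by Li and Dankowicz, succeeds from an infeasible initial guess. For quadratic objectives and one strongly convex constraint with bounded Hessian in $d\ge3$ variables, the answer is a dichotomy. If the level sets of the constraint are concentric homothetic ellipsoids, then $d+1$ runs, with a simple rule for choosing their terminal points, reach a global minimizer of every quadratic, convex or not. This holds for every admissible guess and every order of release. For every other constraint, there are an order and an open set of strictly convex objectives and guesses for which no choice of folds, directions, or terminal points reaches a Karush-Kuhn-Tucker point. The positive result depends on the relaxed complementarity condition, which joins two solution branches that may stay disjoint under an equality constraint. The negative result comes from an isola created by a curved shadow boundary.

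**Key words.** successive continuation, complementarity conditions, global optimization, trust-region subproblem, isolas, characterizations of ellipsoids

**AMS subject classifications.** 65H20, 90C20, 90C26, 90C33, 52A20

## 1. Introduction

Parameter continuation explores the connected component of a solution set that contains its starting point. When it is used for optimization, success therefore depends on whether the optimum is connected to the initial guess. Smaller steps and better correctors cannot help if it is not.

Kernévez and Doedel [10] locate stationary points under equality constraints by a sequence of one-dimensional runs. These start with zero Lagrange multipliers and release one design variable at a time; see [1, 11] for later developments. Li and Dankowicz [12] extend the method to inequalities. They allow the initial guess to violate a constraint, freeze the resulting complementarity residual while the variables are released, and drive it to zero at the end. Their lemmas establish the required branches locally, and they point out that the method presupposes that each run reaches its target. The convergence analysis of successive continuation for connecting orbits in [5] is also local.

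This paper asks *which constraints make the method reliable for all quadratic objectives*. We consider one strongly convex inequality, violated by the initial guess, as with the energy bound in the optimal control example of [12]. One might expect the method to solve the convex problems and to fail on some nonconvex ones. Instead, the shape of the constraint decides. If its level sets are concentric homothetic ellipsoids, the method finds a global minimizer of every quadratic. Otherwise it fails on a strictly convex one, and for $d\ge3$ even an exhaustive search through the branches of all runs does not help.

Minimizing a quadratic over an ellipsoid is the trust-region subproblem. Our positive result uses the description of its global minimizers by Gay [7] and Sorensen [15]. Our stopping rule is suggested by the ordering of stationary points by their multipliers, due to Forsythe and Golub [6]. The problem may have a nonglobal local minimizer [14], and existing guarantees for local methods require additional devices. Lucidi, Palagi, and Roma [13] jump away from nonglobal stationary points. Beck and Vaisbourd [3] run a first-order method from the center and from a random point, and succeed with probability one. Gould et al. [9] use nested subspaces, but call a global solver on each.

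The guarantee below needs no special starting point, no randomness, and no jumps, and it includes all degenerate cases. We do not claim a faster trust-region solver. The contribution is a global guarantee for a general-purpose continuation method, together with the exact class of constraints for which it holds. The geometric step in the converse is an elementary relative of Blaschke's characterization of ellipsoids by planar shadow boundaries [4].

Section 2 defines the runs. Section 3 works through an example that shows how they should be terminated. Section 4 states the dichotomy and derives it from lemmas proved in Appendix A. Section 5 describes the curves that an implementation encounters, Section 6 gives applications, and Section 7 concludes.

## 2. Problem statement

Consider minimizing
$$f(u)=\tfrac12u^\top Au-b^\top u\quad\text{subject to}\quad G(u)\le0,\qquad u\in\mathbb R^d,\ d\ge2,$$
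where $A$ is symmetric and possibly indefinite. Throughout, $G$ is $C^2$ and, for some $0<m\le L$,
$$mI\preceq D^2G\preceq LI,\qquad \min G<0. \tag{2.1}$$
We call $G$ *ellipsoidal* if it is a function of $(u-\bar u)^\top B(u-\bar u)$ for some point $\bar u$ and some positive definite $B$. Affine equality constraints, including linear boundary-value problems, are treated in Section 6.1.

With the coordinates of $u$ as monitor functions, the continuation problem of [12] is
$$\eta\nabla f(u)+\sigma\nabla G(u)+\nu=0,\qquad \chi(\sigma,-G(u))=\kappa, \tag{2.2}$$
where $\nu\in\mathbb R^d$ and $\chi(a,a')=\sqrt{a^2+a'^2}-a-a'$ is the Fischer-Burmeister function [8]. The Karush-Kuhn-Tucker (KKT) points are the solutions with $\eta=1$, $\nu=0$, and $\kappa=0$.

An *order* is a numbering of the coordinates. Given an order and a guess $u_0$, put
$$E_k=\operatorname{span}(e_1,\dots,e_k),\qquad V_k=u_0+E_k,\qquad c=G(u_0).$$
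The guess is *admissible* if $c>0$ and $DG(u_0)|_{E_2}\ne0$. The second requirement is the rank condition of [12].

With all multipliers zero, $u_0$ solves (2.2) for $\kappa=2c$. For $\kappa>0$, the level set $\chi=\kappa$ is the branch of $(a+\kappa)(a'+\kappa)=\kappa^2/2$ on which both factors are positive. Freezing $\kappa=2c$ therefore imposes
$$G<2c,\qquad \sigma=\beta(G):=\frac{2c\,(G-c)}{2c-G}. \tag{2.3}$$
The function $\beta$ is strictly increasing, vanishes at $c$, and tends to $+\infty$ at $2c$. Define
$$
\begin{aligned}
S_k&=\{u\in V_k: G<2c,\ (Df+\beta(G)DG)|_{E_k}=0\},\\
\Gamma_k&=\{u\in V_k: G<2c,\ (Df+\beta(G)DG)|_{E_{k-1}}=0\},\\
\mathcal J&=\{(u,\sigma): Df+\sigma DG=0\}.
\end{aligned}
$$
Note that $S_{k-1}\cup S_k\subset\Gamma_k$. A *run* is a continuous path of solutions of (2.2). Since the other unknowns determine $\nu$, the $d+1$ runs of the method are as follows.

- Run 1 has zero multipliers. It follows the closed curve $\{u\in V_2:G=c\}$ to a *fold*, that is, a critical point of $f$ on this curve.
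- Run 2 keeps $u\in V_2$ and $\kappa=2c$. It leaves the fold, has $\eta>0$ thereafter, and ends with $\eta=1$ at a point of $S_2$.
- Run $k$, for $3\le k\le d$, releases the $k$th coordinate. It follows $\Gamma_k$ and ends with $\nu_k=0$ at a point of $S_k$.
- Run $d+1$ releases $\kappa$. It follows $\mathcal J$ and ends with $\kappa=0$.

No parameter is required to vary monotonically, and a run may pass several possible terminal points. We choose among them as follows.

**Largest-multiplier rule.** End run 1 at a fold where $f$ is least. End each later run at a terminal point whose $\sigma$ is largest among those that the run can reach. Break ties arbitrarily.

The choice of fold is the one made in the optimal control example of [12]. There, the later runs stop at a zero of $\nu_k$ that is approached monotonically.

We use one classical result about quadratics.

**Theorem 2.1** ([7, 15]). *Let $r>0$. A point with $|u|=r$ minimizes $f$ on that sphere if and only if $(A+sI)u=b$ and $A+sI\succeq0$ for some $s\in\mathbb R$. A point with $|u|\le r$ minimizes $f$ on that ball if and only if the same conditions hold for some $s\ge0$ with $s(r-|u|)=0$.*

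## 3. Motivating example

Let $d=3$, $u_0=(1,1,-1)$, and
$$f=u_1^2+(u_1-u_2)^2+(u_2-u_3)^2+(u_3-1)^2,\qquad G=|u|^2-1.$$
The problem is strictly convex, with minimizer $(1,2,3)/4$. Put $\tau=2+\sigma/\eta$. With $\nu_1=\nu_2=0$, the first equation in (2.2) gives
$$u=u_1\,(1,\tau,\tau^2-1),\qquad \nu_3=2\eta\,\bigl(1-u_1\tau(\tau^2-2)\bigr). \tag{3.1}$$
Here $c=2$, and for $\eta=1$ condition (2.3) reads $|u|^2=(5\tau+2)/(\tau+2)$. Thus $\Gamma_3$ consists of two sheets,
$$u_1=\pm a(\tau),\qquad a(\tau)=\sqrt{\frac{5\tau+2}{(\tau+2)(\tau^4-\tau^2+2)}},\qquad \tau\ge-\tfrac25 .$$
On these, $\nu_3=2(1\pm N)$ with $N=a(\tau)\,\tau(2-\tau^2)$. The logarithmic derivative
$$\frac{N'}N=\frac4{(5\tau+2)(\tau+2)}-\frac{2\tau^3-\tau}{\tau^4-\tau^2+2}+\frac1\tau+\frac{2\tau}{\tau^2-2}$$
is negative on $[1,\sqrt2)$ and positive on $(\sqrt2,\infty)$. Hence $N$ decreases strictly on $[1,\infty)$. Moreover, $N(1)>1$, $N(\sqrt2)=0$, and $N(2)<-1$.

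By Theorem 2.1, run 2 leaves the lowest fold with $\tau\ge1$. Since $u_1(\tau^2-1)=-1$ throughout this run, it ends on the negative sheet with $\tau>1$. In fact $\tau>\sqrt2$ there, since otherwise $u_3^2\le|u|^2/3<1$.

Suppose that run 3 drives $\nu_3$ monotonically to zero. It then stops on the negative sheet with $1<\tau<\sqrt2$. On $\mathcal J$ we have $u_1\tau(\tau^2-2)=1$, so the last run is confined to $0<\tau<\sqrt2$. Its multiplier $\sigma$ stays negative, and no KKT point is reached.

Suppose instead that run 3 continues. At $\tau=-2/5$ it passes to the positive sheet, where it finds a zero of $\nu_3$ with $\sqrt2<\tau<2$. This zero has the largest multiplier, and the last run leads from it to the minimizer at $\tau=2$.

The sheets meet because (2.3) lets $|u|$ shrink as $\sigma$ decreases. For comparison, impose the equality $|u|=1$ and start from a guess with $-1<u_3<0$. The lowest fold again has $u_1<0$, whereas the global minimizer has $\tau>\sqrt2$ and $u_1>0$. Now (3.1) gives $u_1=\pm(\tau^4-\tau^2+2)^{-1/2}$, and the sheets never meet. From the lowest fold, the original method of [10] cannot reach the global minimizer on the sphere.

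## 4. Successive continuation

The connection between the two sheets persists for every ellipsoidal constraint. No other constraint gives the same guarantee.

**Theorem 4.1.** *Let $G$ satisfy (2.1).*

1. *Suppose that $G$ is ellipsoidal. For every quadratic $f$, every order, and every admissible $u_0$, the largest-multiplier rule can be carried out, and run $d+1$ ends at a global minimizer of $f$ on $\{G\le0\}$.*
2. *Suppose that $G$ is not ellipsoidal and $d\ge3$. There are a coordinate and a nonempty open set of pairs $(f,u_0)$, with $f$ a strictly convex quadratic and $u_0$ admissible, such that no sequence of runs that releases this coordinate last reaches a KKT point.*
3. *Suppose that $G$ is not ellipsoidal and $d=2$. For some strictly convex quadratic $f$ and admissible $u_0$, no sequence of runs through a fold where $f$ is least reaches a KKT point.*

*In particular, the largest-multiplier rule solves all quadratic problems from all admissible guesses and in all orders if and only if $G$ is ellipsoidal.*

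*Proof.* For part 1, note that the runs depend only on $f$, $G$, $u_0$, and the subspaces $E_k$. We may therefore change variables affinely so that $G(u)=g(|u|)$, provided that we allow arbitrary nested subspaces $E_k$. Then $\nabla G=\gamma(|u|)u$, where $\gamma(r)=g'(r)/r$ and $\gamma(0)=g''(0)$. By (2.1), $\gamma$ is positive and continuous.

Put $r_0=|u_0|$, define $R>0$ by $g(R)=2c$, and let
$$h(r)=\beta(g(r))\,\gamma(r),\qquad 0\le r<R. \tag{4.1}$$
This function is continuous, has the sign of $r-r_0$, and tends to $+\infty$ at $R$. The equations for $S_k$ and $\Gamma_k$ say that $(A+h(|u|)I)u-b$ is orthogonal to $E_k$ and to $E_{k-1}$, respectively.

Call a point of $S_k$ *leading* if it maximizes $|u|$, or equivalently $\sigma$, over all of $S_k$. Leading points exist by Lemma A.1. By Lemma A.2, run 2 can reach one from any fold where $f$ is least, so the rule selects a leading point of $S_2$. By Lemma A.3, every leading point of $S_{k-1}$ is joined in $\Gamma_k$ to every leading point of $S_k$. By induction, run $d$ ends at a leading point of $S_d$. Lemma A.4 completes part 1.

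For part 2, Lemma A.6 provides a coordinate, which we number last, a point $u_0$ with $c=G(u_0)>0$, and affine coordinates $(t,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Here $y$ depends only on the last coordinate of $u$. With subscripts denoting partial derivatives,
$$
\begin{aligned}
&G<c\ \text{ and }\ G_t>0&&\text{at }(t,y,w)=0, &&\text{(4.2a)}\\
&G_t<0&&\text{wherever } G=c,\ w=0,\ t\le0, &&\text{(4.2b)}\\
&G>c&&\text{wherever } w=0,\ y=y(u_0). &&\text{(4.2c)}
\end{aligned}
$$
Write $z=(y,w)$ and take the objective
$$f_\epsilon=\tfrac12\bigl(\epsilon t^2+\epsilon^{-1}|z|^2\bigr), \tag{4.3}$$
a narrow valley along the $t$-axis. For small $\epsilon>0$, Lemma A.7 shows that the last run can reach a KKT point only if it starts where $\sigma<0$ and $G_t>0$. Lemma A.8 shows that no such point is connected to $V_{d-1}$ within $\Gamma_d$. Since run $d$ starts in $V_{d-1}$, every sequence of runs fails.

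Both lemmas hold with the same $\epsilon$ for all nearby guesses and all nearby coordinate systems in which $y$ depends only on the last coordinate. Every quadratic near $f_\epsilon$ takes the form (4.3), up to a constant, in such a system: complete the squares in $t$, then in the components of $w$, and then in $y$. Failure thus occurs on an open set of pairs. The guesses that violate the rank condition for some order form a closed nowhere dense set, which we discard.

Part 3 is Lemma A.9. ∎

Three comments clarify the scope of the theorem.

- *Initialization.* Part 2 uses nothing about the early runs except that they stay in $V_{d-1}$. It therefore also covers the alternative initialization in [12], which begins with one free variable and needs no fold.
- *Choice of complementarity function.* The proofs use only that the frozen condition has the form $\sigma=\beta(G)$, where $\beta$ is continuous and strictly increasing, vanishes at $c$, tends to $+\infty$ at a finite value, and depends continuously on $c$. Every continuous complementarity function with such level sets gives the same dichotomy.
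- *Loss of convexity.* The points of $S_d$ are the critical points of $f+P(G)$, where $P'=\beta$. Since $\beta<0$ below the initial level, this function need not be convex when $f$ and $G$ are. It is strictly convex if $A\succ2cLI$, because $\beta>-2c$. The valley (4.3) is far from this regime.

## 5. Some implementation details

Theorem 4.1 concerns continuous paths, which may contain branch points for degenerate data. For a quadratic constraint and generic data, the paths are smooth and the correct terminal point is easy to recognize.

**Proposition 5.1.** *Let $G$ be quadratic, and fix $A$, an order, and an admissible $u_0$. For almost every $b$, the following statements hold.*

1. *A point of $S_k$ is leading if and only if $A+\sigma D^2G\succeq0$ on $E_k$.*
2. *For $3\le k\le d$, the component of $\Gamma_k$ followed by the rule is a regular arc. It carries at most $2k+1$ zeros of $\nu_k$, and the rule selects the first or the last.*
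3. *Runs 2 and $d+1$ can follow smooth paths on which $\eta$ and $\kappa$, respectively, are strictly monotone.*
4. *The last run cannot reach a global minimizer from a point of $S_d$ that is not leading.*

*Proof.* Normalize $G=\frac12(|u|^2-\hat r^2)$, so that $\sigma=h(|u|)$ and $h$ is strictly increasing. We use the notation of Appendix A with $V=V_k$.

Leading points satisfy $\sigma\ge s_V$ by Lemma A.1. Conversely, suppose that $u\in S_k$ has $\sigma\ge s_V$. For $|u|<r<R$,
$$x_V(h(r))-o=(A_E+h(r)I)^{-1}(A_E+\sigma I)(u-o),$$
so $|x_V(h(r))|\le|u|<r$. Every such $r$ is outer, which proves statement 1.

By Sard's theorem, $\Gamma_k$ is a regular one-dimensional manifold for almost every $b$. The arc constructed in Lemma A.3 is then a component. Along it, $\sigma$ decreases from $+\infty$ and then increases to $+\infty$. The largest multiplier at a zero of $\nu_k$ therefore occurs at the first or the last zero.

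For almost every $b$, the vector $p$ has a nonzero component in each eigenspace of $A_E$. Each point of $S_k$ then equals $o+(A_E+\sigma I)^{-1}p$. Substitution into $G=2c-2c^2/(\sigma+2c)$ gives a polynomial equation in $\sigma$ of degree at most $2k+1$. It is nontrivial, because the two sides tend to $G(o)\le c$ and to $2c$ as $\sigma\to\infty$. This proves statement 2.

For the same $b$, the paths in Lemmas A.2 and A.4 follow the smooth curves $x_V(s)$, $s>s_V$. In run 2, either $u$ is constant or $\eta=h(r)/\lambda(r)$, with $|h|$ increasing and $|\lambda|$ decreasing along the path. In the last run, $-G$ increases with $\sigma$, and both partial derivatives of $\chi$ are negative where $\chi>0$. This proves statement 3.

Finally, $A+\sigma I$ is nonsingular everywhere on $\mathcal J$, so its inertia is constant along the last run. Statement 4 follows from statement 1 and Theorem 2.1. ∎

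Thus a definiteness test at each zero of $\nu_k$ can replace a traversal of the whole arc. Statement 4 shows that the choice made by the rule in run $d$ is generically the only successful one.

## 6. Applications

### 6.1. Optimal control

Let $\Phi=0$ be a continuous affine constraint between Banach spaces, with $D\Phi$ surjective and with a $d$-dimensional nullspace. By the closed range theorem, $(D\Phi)^*$ is an isomorphism onto the annihilator of that nullspace. The multiplier of $\Phi$ can therefore be eliminated uniquely and continuously. If $d$ affine monitor functions parameterize the solutions of $\Phi=0$, the runs reduce to those of Section 2.

Consider the inverted pendulum of [12], linearized about the upright position, with control $v(t)$ given by ten Chebyshev coefficients. The state is affine in these coefficients, and the energy bound $\int_0^2v^2\,dt\le E_c$, with $E_c>0$, is ellipsoidal. By Theorem 4.1, eleven runs from any admissible guess find the global minimum of any quadratic cost. This includes nonconvex costs, such as the one obtained by maximizing the mean square response.

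Now change the bound to
$$\int_0^2\Bigl(v^2+\alpha\bigl(\sqrt{1+v^2}-1\bigr)\Bigr)dt\le E_c,\qquad\alpha>0.$$
This constraint satisfies (2.1). If it were ellipsoidal, its Hessian at $v=0$ would force it to be a function of $\int v^2$. Its quartic Taylor term would then make $\int v^4$ constant on the spheres $\int v^2=\text{const}$. That is false, by the equality case of the Cauchy-Schwarz inequality. For every $\alpha>0$, the method therefore fails, in some order, on an open set of guesses and strictly convex quadratic functions of the coefficients.

### 6.2. Equality constraints

Let $G$ be quadratic, and consider minimizing $f$ on the ellipsoid $G=0$. For large $C$, the function $f-CG$ is strictly concave. Its minimizers on $\{G\le0\}$ then lie on $G=0$, where it agrees with $f$. Theorem 4.1 thus removes the obstruction found at the end of Section 3: treat the equality as an inequality, and start from a point that violates it.

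### 6.3. A redundant bound

The guarantee can be destroyed by a second constraint, even one that leaves the feasible region unchanged. Let $G=|u|^2-1$ on $\mathbb R^3$ and $u_0=(\sqrt3/2,0,-3/2)$, so that $c=2$. Add the bound $u_3\le5/4$. Since $u_0$ satisfies it, the method of [12] imposes exact complementarity on its multiplier $\sigma'$ throughout. Put
$$t=u_1-\tfrac14(1+u_3),\qquad y=u_3,\qquad w=u_2-1.$$
Then $G_t=2u_1$, and (4.2a) and (4.2c) are immediate. Condition (4.2b) holds in the half-space $y\le5/4$, which the runs cannot leave. Indeed, $t\le0\le u_1$ implies there that $-1\le u_3\le5/4$ and $u_1\le9/16$. Hence $u_1^2+u_3^2<2$, which excludes $G=c$ on $w=0$.

The multiplier $\sigma'$ enters only the $y$-component of the stationarity condition, so the proof of Lemma A.8 is unchanged within the half-space. In Lemma A.7, the inequality in (A.3) survives: take the inner product of the $z$-equation with $z$ and use $\sigma'y\ge0$. For $\sigma\ge0$, the point $u$ now minimizes $f_\epsilon+\sigma G$ over a half-space containing $(t,z)=0$, which gives the same bound on $G(u)$. The rest of that proof is unchanged.

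For small $\epsilon$, no sequence of runs that releases $u_3$ last reaches a KKT point of $f_\epsilon$. Without the redundant bound, the largest-multiplier rule solves the same problem.

## 7. Conclusions

Among constraints satisfying (2.1), the ellipsoidal ones are exactly those for which successive continuation from infeasible guesses solves every quadratic problem. For these, the frozen complementarity residual does more than permit a start with zero multipliers. It connects the leading points of consecutive subproblems, and so makes a local method global. For all other constraints, convexity of the objective does not suffice.

The theorem concerns exact solution paths, affine monitor functions, and one inequality. The upper bound on $D^2G$ is needed only to control the last run at large distances, and we have not determined whether it can be dropped. We have also not shown that a single objective defeats every order at once. Finally, Section 6.3 shows that a guarantee for several inequalities would have to depend on how the feasible region is described.

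## Appendix A. Essential lemmas

Lemmas A.1–A.4 assume that $G(u)=g(|u|)$, with $\gamma$, $h$, $r_0$, and $R$ as in Section 4.

Let $V$ be one of the $V_k$, with direction space $E$ and stationary set $S$. Let $o$ be the point of $V$ nearest the origin, $A_E$ the compression of $A$ to $E$, and $p$ the orthogonal projection of $b-Ao$ onto $E$. For $u\in V$,
$$(A+sI)u-b\perp E\iff(A_E+sI)(u-o)=p. \tag{A.1}$$
Let $-s_V$ be the least eigenvalue of $A_E$. For $s>s_V$, (A.1) has a unique solution $x_V(s)$, which is continuous in $s$ and tends to $o$ as $s\to\infty$.

Call $r\in[0,R)$ *outer* for $V$ if
$$h(r)>s_V\quad\text{and}\quad|x_V(h(r))|<r.$$
This is an open condition, and it fails at $r=0$. It holds near $R$, since $h\to+\infty$ and $|o|\le r_0<R$. There is therefore a largest radius $r_V<R$ that is not outer.

**Lemma A.1.** *The maximum of $|u|$ on $S$ is attained and equals $r_V$. Moreover, $h(r_V)\ge s_V$.*

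*Proof.* If $u\in S$ and $r=|u|$ were outer, then $u=x_V(h(r))$ would have norm less than $r$. Hence $|u|\le r_V$ on $S$.

Letting $r\downarrow r_V$ gives $h(r_V)\ge s_V$. The points $x_V(h(r))$ have a limit point $x$ with $|x|\le r_V$, and $x$ solves (A.1) for $s=h(r_V)$. If $h(r_V)>s_V$, then $x=x_V(h(r_V))$, and $|x|=r_V$ because $r_V$ is not outer. If $h(r_V)=s_V$, add to $x$ a null vector of $A_E+s_VI$ that brings its norm to $r_V$. In either case we obtain a point of $S$ of norm $r_V$. ∎

**Lemma A.2.** *Run 2 can reach a leading point of $S_2$ from any fold $u_*$ where $f$ is least.*

*Proof.* Take $V=V_2$. Admissibility gives $r_0>|o|$. By Theorem 2.1 applied in $V$, the point $u_*$ solves (A.1) for some $s\ge s_V$.

If $p\ne0$, then $|x_V(s)|$ is strictly decreasing in $s$. If $p=0$, then $x_V\equiv o$. Equation (A.1) is solvable at $s=s_V$ exactly when $x_V(s)$ stays bounded as $s\downarrow s_V$. In that case, $x_V(s)$ tends to the solution of least norm, and the other solutions differ from it by null vectors of $A_E+s_VI$.

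Follow $x_V(s)$ as $s$ decreases to $s_V$. If it stays bounded, continue along a ray of null vectors, chosen so that the whole path contains $u_*$. Parameterizing by the norm gives a continuous solution $(u,s)=(x(r),\lambda(r))$ of (A.1) for $r>|o|$. It satisfies $|x(r)|=r$ and $x(r_0)=u_*$, and $\lambda$ is nonincreasing. By construction, for $|o|<r<R$,
$$r\text{ is outer}\iff h(r)>\lambda(r). \tag{A.2}$$
No $r\le|o|$ is outer. Where $\lambda(r)\ne0$, the point $x(r)$ solves the equation $\eta\nabla f+h(|u|)u\perp E$ of run 2 with $\eta=h(r)/\lambda(r)$. There are three cases.

If $\lambda(r_0)>0$, then (A.2) gives $r_V>r_0$ and $\lambda(r_V)=h(r_V)>0$. Thus $\eta$ is continuous on $[r_0,r_V]$, positive except at $r_0$, and equal to $1$ at $r_V$.

If $\lambda(r_0)=0$, then $r_V=r_0$. Keep $u=u_*$ and increase $\eta$ from $0$ to $1$.

If $\lambda(r_0)<0$, then $r_V<r_0$ and $\lambda<h<0$ on $(r_V,r_0)$, so $0<\eta<1$ there. If $r_V>|o|$, then $\eta=1$ at $r_V$. If $r_V=|o|$, then $p=0$, since otherwise $\lambda(r)\to+\infty$ as $r\downarrow|o|$. In that case $\lambda\equiv s_V$, and the path arrives at $u=o$ with $0<\eta\le1$. The point $o$ solves the equation for every $\eta$, so we may increase $\eta$ to $1$.

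In all cases the terminal point has norm $r_V$. ∎

**Lemma A.3.** *Let $V'=V_{k-1}$ and $V=V_k$. All points of $\Gamma_k$ with $|u|\ge\min(r_{V'},r_V)$ lie in one path component of $\Gamma_k$.*

*Proof.* For $s\in\mathbb R$, let
$$Z(s)=\{u\in V:(A+sI)u-b\perp E_{k-1}\}.$$
The points of $\Gamma_k$ of norm $r<R$ are exactly the points of $Z(h(r))$ of norm $r$.

In an orthonormal basis of $E_k$ adapted to $E_{k-1}$, the set $Z(s)$ is given by $M(s)(u-o)=p'$ with $p'$ constant. The $(k-1)\times k$ matrix $M(s)$ is affine in $s$ and contains the block $A_{E_{k-1}}+sI$. It has full rank for all but finitely many $s$, and for all $s>s_{V'}$. For these values, $Z(s)$ is a line.

We extend this family of lines across the exceptional values. The signed maximal minors of $M(s)$, divided by their greatest common divisor, form a polynomial null vector that never vanishes. Let $v(s)$ be its normalization. The point of the line nearest the origin,
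$$q(s)=o+M^\top(MM^\top)^{-1}p',$$
is rational in $s$. Fill in its removable singularities and put $\delta(s)=|q(s)|$, with $\delta=\infty$ at poles. Then $\delta:\mathbb R\to[0,\infty]$ is continuous. Wherever $\delta$ is finite, continuity gives $q\perp v$ and $q+\mathbb Rv\subset Z(s)$.

Suppose that $r$ is outer for $V'$ or for $V$. Since $s_V\ge s_{V'}$, we have $h(r)>s_{V'}$. The line $Z(h(r))$ contains $x_{V'}(h(r))$ or $x_V(h(r))$, respectively, so $\delta(h(r))<r$. On the other hand, $\delta(h(0))\ge0$. There is thus a largest $r_*$ with $\delta(h(r_*))\ge r_*$, and
$$r_*\le\min(r_{V'},r_V),\qquad \delta(h(r_*))=r_*.$$
The two sheets
$$u_\pm(r)=q(h(r))\pm\sqrt{r^2-\delta(h(r))^2}\;v(h(r)),\qquad r_*\le r<R,$$
are continuous, lie in $\Gamma_k$, and meet at $r=r_*$. Together they form one arc.

Finally, let $u\in\Gamma_k$ have norm $r\ge r_*$. If $Z(h(r))$ is a line, then $u$ is one of $u_\pm(r)$. Otherwise $Z(h(r))$ has dimension at least two. Its points of norm $r$ then form a path-connected subset of $\Gamma_k$ that contains both $u$ and $u_\pm(r)$. ∎

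**Lemma A.4.** *From any leading point of $S_d$, the last run can reach a global minimizer, with $\kappa>0$ before its end. No KKT point has a larger multiplier, and every KKT point with the same multiplier is a global minimizer.*

*Proof.* Take $V=\mathbb R^d$, and let $\hat r>0$ be the radius of the feasible ball. Consider
$$\mathcal P=\{(u,s):(A+sI)u=b,\ s\ge s_V\}.$$
This set consists of the curve $(x_V(s),s)$, $s>s_V$, and a fiber over $s_V$. If that fiber is nonempty, it is an affine space containing the limit of the curve. Hence $\mathcal P$ is path connected. The map $(u,s)\mapsto(u,s/\gamma(|u|))$ sends it continuously into $\mathcal J$.

The image contains the starting point, by Lemma A.1, and a KKT point, by Theorem 2.1. Follow a path between them until $\kappa$ first vanishes, at the image of $(\hat u,\hat s)$. By Theorem 2.1, $\hat u$ is a global minimizer.

At any KKT point $(u,\sigma)$, complementarity gives $s:=\sigma\gamma(|u|)=\sigma\gamma(\hat r)$. It thus suffices to compare values of $s$. If $s=\hat s$, Theorem 2.1 shows that $u$ is a global minimizer. If $s>\hat s$, then $|u|=\hat r$ and $u=(A+sI)^{-1}(A+\hat sI)\hat u$. This is impossible, because the matrix has norm less than $1$ and $|\hat u|\le\hat r$. ∎

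The remaining lemmas concern a general $G$ satisfying (2.1). For $e\ne0$, let
$$W_e=\{u:DG(u)e=0\}.$$
This is the union of the shadow boundaries of the level sets under illumination parallel to $e$. It meets each line parallel to $e$ exactly once, at the minimizer of $G$ on that line. By the implicit function theorem, it is a $C^1$ graph.

**Lemma A.5.** *If every $W_e$ is a hyperplane, then $G$ is ellipsoidal. For $d\ge3$, it suffices to consider vectors $e$ with at least one zero coordinate.*

*Proof.* Let $\bar u$ minimize $G$, and put $B=D^2G(\bar u)$. If $W_e$ is a hyperplane, it equals its tangent hyperplane at $\bar u$, namely $\{e^\top B(u-\bar u)=0\}$.

Fix $u\ne\bar u$ and put $n=B(u-\bar u)$. The vectors $e=n_ie_k-n_ke_i$ span $n^\perp$, and each has a zero coordinate if $d\ge3$. For each nonzero one, $u\in W_e$. Thus $\nabla G(u)$ is parallel to $n$. It follows that $G$ is constant on each of the connected ellipsoids $(u-\bar u)^\top B(u-\bar u)=\text{const}$. ∎

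**Lemma A.6.** *Suppose that $d\ge3$ and $G$ is not ellipsoidal. Then (4.2a)–(4.2c) hold for some $u_0$ with $c=G(u_0)>0$ and some affine coordinates $(t,y,w)$ in which $y$ depends on only one coordinate of $u$.*

*Proof.* By Lemma A.5, there are an index $j$ and a vector $e$ with zero $j$th coordinate for which $W_e$ is not a hyperplane. Choose coordinates with $y=u_j$ and $\partial_t=e$. Then $W_e=\{t=\omega(y,w)\}$, where $\omega$ is not affine.

By continuity, $\omega$ fails to be affine on some line along which $y$ is nonconstant. After subtracting from $w$ an affine function of $y$, this line is $w=0$. Choose three noncollinear points $(\omega(y_i,0),y_i,0)$, and choose $c>0$ larger than the values of $G$ at these points.

Let $u^+$ be the unique maximizer of $y$ on $\{G\le c\}$. A small translation of $w$ preserves the two properties just arranged and ensures that $w(u^+)\ne0$. The section
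$$D=\{G\le c,\ w=0\}$$
then has a $y$-range $[y_-,y_+]$ with $y_+<y(u^+)$. Any $u_0$ near $u^+$ on the level set $G=c$ satisfies (4.2c).

Let $\ell$ be the affine function that agrees with $\omega(\cdot,0)$ at $y_\pm$. The chord $\{t=\ell(y),\ y_-\le y\le y_+,\ w=0\}$ lies in $D$, since its endpoints do. At one of the three values $y_i$, say $y_*$, we have $\omega(y_*,0)\ne\ell(y_*)$. Reversing $t$ if necessary, assume that $\Delta:=\ell(y_*)-\omega(y_*,0)>0$.

Replace $t$ by $t-\ell(y)+t_1$ and then $y$ by $y-y_*$, where $0<t_1<\Delta$ is close to $\Delta$. This leaves $\partial_t$ unchanged. The new origin is displaced slightly, in the positive $t$-direction, from a point of $W_e$ at which $G<c$. This gives (4.2a).

The chord now lies in $t=t_1>0$. If $G(t,y,0)=c$ and $t\le0$, then $y$ is in the range of $D$, so $G(t_1,y,0)\le c$. Strict convexity gives $G_t(t,y,0)<0$, which is (4.2b). ∎

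From now on, $f=f_\epsilon$ is given by (4.3). The origin, norms, and the constants $m$ and $L$ refer to the coordinates $(t,z)$. If $d=2$, then $z=y$.

**Lemma A.7.** *Assume (4.2a). For small $\epsilon$, there is a relatively open and closed set $\mathcal M\subset\mathcal J$ that contains every KKT point and on which*
$$\text{either}\quad \sigma\ge0,\ G(u)\le G(0),\qquad\text{or}\quad\sigma<0,\ t>0,\ G_t>0.$$
*In particular, a last run that reaches a KKT point starts where $\sigma<0$ and $G_t>0$. The threshold for $\epsilon$ is uniform under small changes of $u_0$ and of the coordinates.*

*Proof.* On $\mathcal J$,
$$\epsilon t+\sigma G_t=0,\qquad |z|\le\epsilon|\sigma|\,|G_z|. \tag{A.3}$$
Put
$$\alpha=\tfrac12\min(G_t(0),m),\qquad \rho=\alpha/L,\qquad C=|\nabla G(0)|+L+\alpha,$$
and assume that $\epsilon^2C<\alpha\rho$. This inequality is stable under small changes of the coordinates. On the truncated cone $\mathcal K=\{t\ge0,\ |z|\le\rho(1+t)\}$, (2.1) gives
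$$G_t\ge G_t(0)+mt-L|z|\ge\alpha(1+t),\qquad |G_z|\le C(1+t).$$

Let
$$\mathcal M=\{(u,\sigma)\in\mathcal J:\sigma\ge0\ \text{ or }\ u\in\mathcal K\}.$$
This set is closed and contains all KKT points. Its points with $\sigma>0$ are interior relative to $\mathcal J$. If $\sigma=0$, then $u=0$ by (A.3). Nearby points of $\mathcal J$ with $\sigma<0$ have $t=-\sigma G_t/\epsilon>0$ and $|z|<\rho$, so they belong to $\mathcal M$. Finally, if $\sigma<0$ and $u\in\mathcal K$, then $G_t>0$, and (A.3) gives
$$t>0,\qquad|\sigma|\le\epsilon/\alpha,\qquad|z|\le\epsilon^2C(1+t)/\alpha<\rho(1+t).$$
Thus $u$ is interior to $\mathcal K$. This proves that $\mathcal M$ is open in $\mathcal J$.

If $\sigma>0$, then $u$ minimizes the convex function $f_\epsilon+\sigma G$. Since $f_\epsilon(u)\ge f_\epsilon(0)$, it follows that $G(u)\le G(0)$. This proves the stated alternative.

A last run that reaches a KKT point lies in $\mathcal M$. At its start, $\sigma=\beta(G)$, so $\sigma\ge0$ would imply $G\ge c>G(0)$. The second alternative must therefore hold there. ∎

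**Lemma A.8.** *Assume (4.2b) and (4.2c), with $y$ depending only on the coordinate released last. For small $\epsilon$, the points of $\Gamma_d$ with $\sigma<0$ and $G_t>0$ lie in a compact, relatively open subset of $\Gamma_d$ that is disjoint from $V_{d-1}$. The threshold for $\epsilon$ is uniform under small changes of $u_0$ and of such coordinates.*

*Proof.* There is $\theta>0$ such that, for all nearby guesses and coordinates,
$$
\begin{aligned}
G_t&<-\theta&&\text{wherever } |G-c|\le\theta,\ |w|\le\theta,\ t\le0,&&\text{(A.4)}\\
G&>c&&\text{wherever } |w|\le\theta,\ y=y(u_0).&&\text{(A.5)}
\end{aligned}
$$
Otherwise, let $\theta\to0$ along a sequence of violations, with guesses and coordinates converging to the given ones. The violating points lie in a compact sublevel set of $G$, and a limit point contradicts (4.2b) or (4.2c).

Let $K$ be a locally uniform bound for $|t|$, $|\beta(G)|$, and $|G_w|$ on $\{G\le c\}$. Choose $\epsilon$ so that
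$$\epsilon K^2<\theta,\qquad \epsilon K<\theta\,|\beta(c-\theta)|.$$
The directions $t$ and $w$ span $E_{d-1}$, so the equations of $\Gamma_d$ are
$$\epsilon t+\sigma G_t=0,\qquad w+\epsilon\sigma G_w=0,\qquad\sigma=\beta(G).$$
Consider the compact set
$$\Omega=\{u\in\Gamma_d: G\le c,\ G_t\ge-\theta\}.$$
It contains all points of $\Gamma_d$ with $\sigma<0$ and $G_t>0$. On it, $|w|\le\epsilon K^2<\theta$. By (A.5), it misses $V_{d-1}=\{y=y(u_0)\}$.

It remains to show that both inequalities defining $\Omega$ are strict on $\Omega$. If $G=c$, then $\sigma=0$, so $t=0$ and $w=0$. Then (A.4) gives $G_t<-\theta$, a contradiction. If $G_t=-\theta$, then $\epsilon t=\sigma\theta\le0$ and
$$|\sigma|\le\epsilon K/\theta<|\beta(c-\theta)|.$$
Hence $c-\theta<G\le c$, and (A.4) again gives a contradiction. Thus $\Omega$ is open in $\Gamma_d$. ∎

The first step of the last proof is a form of the fact that the Joachimsthal identity characterizes conics, due to Arnold and Tabachnikov [2]. We include a short argument.

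**Lemma A.9.** *Part 3 of Theorem 4.1 holds.*

*Proof.* Suppose first that, for every $c>0$, the minimum of $G$ on each chord of $C=\{G=c\}$ occurs at its midpoint. On each line, $G$ is then symmetric about its minimizer wherever $G>0$, so its slopes at the ends of a chord are opposite. This says that
$$H(x,x')=DG(x)(x-x')$$
is symmetric on $C\times C$.

Let $\phi_i$ be the barycentric coordinates relative to three distinct points $x_i\in C$. Since $H$ is affine in its second argument, every $x\in C$ satisfies
$$0=H(x,x)=\sum_i\phi_i(x)H(x,x_i)=\sum_i\phi_i(x)H(x_i,x).$$
The last expression is a polynomial of degree at most two that is positive inside the triangle $x_1x_2x_3$. Hence $C$ is an ellipse. Midpoints of parallel chords of an ellipse are collinear, so letting $c\to\infty$ shows that every $W_e$ is a line. By Lemma A.5, $G$ is ellipsoidal, contrary to assumption.

Some chord of some $C$ therefore has its minimizer away from its midpoint. Choose coordinates in which the chord is $[t_-,t_+]\times\{0\}$, its minimizer has $t<0$, and its midpoint has $t>0$. Then (4.2a) holds and $0<-t_-<t_+$. Take any $u_0\in C$.

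A minimizer of $f_\epsilon$ on $C$ satisfies $t^2+\epsilon^{-2}y^2\le t_-^2$, so it tends to $(t_-,0)$ as $\epsilon\to0$. For small $\epsilon$, run 2 from such a fold thus begins where $t<0$ and $G>G(0)$. For $\eta>0$, its points give pairs $(u,\sigma/\eta)\in\mathcal J$, which initially lie outside the set $\mathcal M$ of Lemma A.7. Together with run 3, these pairs form a connected subset of $\mathcal J$. They never enter $\mathcal M$, and so never reach a KKT point. ∎
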